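# When logically equivalent refinements are unavoidable

Claude

*Autonomous unpublished manuscript*

## Abstract

A top down learner searches the clauses generated by a refinement operator. Ideally the operator reaches every hypothesis and never generates two logically equivalent clauses. We show that, for the Horn clauses over a finite vocabulary, an effective operator of this kind exists exactly when the vocabulary is function-free, monadic or propositional.

For every other finite vocabulary the failure is nearly as large as possible. Let $N(n)$ be the number of Horn clauses of size at most $n$. For each $\varepsilon>0$ there is one clause $D$ such that, for every effective operator and all large $n$, the hypotheses missed and the clauses generated that are equivalent to $D$ together number at least $N(n)^{1-\varepsilon}$ by size $n$. Subsume-equivalent clauses are counted only once.

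We also determine how much recursion can be allowed in generative clauses. With at most two recursive literals, logical equivalence is decidable and a complete non-redundant operator exists. With three, over a suitable vocabulary, both statements fail.

## 1 Introduction

Shapiro's Model Inference System [16] replaces each refuted clause by its refinements. Niblett [12] showed that Shapiro's operator, which is designed to produce only reduced clauses, misses some of them. He suggested that every top down organization of Horn clause logic must trade completeness against redundant hypotheses, and asked which restrictions of the logic admit complete non-redundant operators.

In [12] a redundant clause is one that is not reduced. Since subsumption is decidable, this kind of redundancy can be removed with enough computation, and van der Laag and Nienhuys-Cheng [7] gave a complete operator for reduced clauses. But different reduced clauses can state the same hypothesis. A well-known example is the pair
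$$p(X,Y,Z)\leftarrow p(Y,Z,X),\qquad p(X,Y,Z)\leftarrow p(Z,X,Y).$$
We take up Niblett's questions for redundancy in this logical sense.

Suppose that a finite vocabulary has a predicate symbol and a function symbol of positive arity, at least one of them of arity two or more. We prove that the tradeoff then holds for every effective operator, and we measure it (Theorem 1). These are exactly the vocabularies with no complete non-redundant operator (Theorem 2). For generative clauses we locate the boundary between two and three recursive literals (Theorems 3 and 4).

The closest negative result on refinement is the nonexistence of ideal operators [8]. It assumes that each clause has finitely many refinements and that every specialization of every clause is reachable from it. We make neither assumption.

The closest logical results concern implication. Schmidt-Schauß [15] proved that implication between clauses is undecidable, but decidable when the implying clause has two literals. Marcinkowski and Pacholski [11] proved undecidability for Horn clauses, even when the implying clause has two body literals; see also [10] and [4]. These results do not settle equivalence. Equivalent non-tautological clauses have the same head up to renaming, and their bodies subsume each other [5]. One cannot therefore put a machine in one clause and choose its data and goal freely in the other. Our decision procedure rests on this constraint.

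### 1.1 Organization of this note

Sections 2 and 3 review implication and refinement. Section 4 places an arbitrary program inside one clause, and Section 5 uses this to prove the central result. Section 6 treats restrictions on recursion. Section 7 says what remains open.

## 2 Subsumption and implication

Vocabularies are finite and have no built-in equality. A *clause* is a definite Horn clause $H\leftarrow B$, where $B$ is a finite set of atoms. Alphabetic variants are identified. As in [12], the *size* of a clause is its number of symbol occurrences less its number of distinct variables. Deleting a literal lowers the size.

A clause $C$ *subsumes* $D$ if $C\theta\subseteq D$ for some substitution $\theta$. Mutual subsumption, written $C\cong D$, is decidable. Every clause is $\cong$-equivalent to a reduced subset of itself [13]. Logical equivalence, written $C\equiv D$, is recursively enumerable (r.e.). A *hypothesis* is a $\equiv$-class of clauses.

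A body literal is *recursive* if it has the same predicate as the head. Otherwise it is a *side literal*. A clause is *generative* if every head variable occurs in its body.

To *freeze* an expression $E$ is to replace each variable $X$ by a new constant $X^\circ$, giving $E^\circ$. A *derivation* by $C=H\leftarrow B$ from a set $F$ of ground atoms is a finite tree with two kinds of node.

- A *fact node* is labelled by a member of $F$ and has no children.
- A *rule node* carries a ground substitution $\vartheta$ that sends the side literals into $F$. Its label is $H\vartheta$. For each recursive literal $u$ it has a *$u$-child* labelled $u\vartheta$.

By the least Herbrand model theorem [9], $C$ implies $H'\leftarrow B'$ iff $H'^\circ$ has a derivation by $C$ from $B'^\circ$. Unless $H'\in B'$, the root is a rule node, so $H'$ is an instance of $H$.

## 3 Refinement operators

Let $\mathcal K$ be a decidable set of clauses, and give the empty clause $\square$ size $0$.

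**Definition 1** *A refinement operator for $\mathcal K$ assigns to each $C\in\mathcal K\cup\{\square\}$ a set $\rho(C)\subseteq\mathcal K$ of consequences of $C$ of greater size. It must be effective: the relation $D\in\rho(C)$ is r.e. A clause is generated if it is reachable from $\square$.*

**Definition 2** *The operator is complete if every clause of $\mathcal K$ is logically equivalent to a generated clause. It is non-redundant if no two generated clauses are logically equivalent.*

This notion of completeness is weaker than Shapiro's. Our negative results use only the fact that the generated set is r.e. The first lemma is an instance of a standard fact about r.e. equivalence relations.

**Lemma 1** *$\mathcal K$ has a complete non-redundant refinement operator iff $\equiv$ is decidable on $\mathcal K$.*

**Proof** Given such an operator and two clauses, search for their generated equivalents and compare them. Conversely, list $\mathcal K$ by size and keep the first clause of each hypothesis. Let $\rho(C)$ consist of the kept clauses of greater size that $C$ subsumes. ∎

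Let $a$ and $b$ be the greatest arities of a predicate symbol and a function symbol. Call the vocabulary *rich* if $a,b\ge1$ and $\max(a,b)\ge2$. For a rich vocabulary put
$$\gamma=\max\Big(\frac{a-1}{a+1},\frac{b-1}{b}\Big),$$
so that $0<\gamma<1$. Let $N(n)$ be the number of clauses of size at most $n$.

**Lemma 2** *For a rich vocabulary, $N(n)\le 2^{O(n)}n^{\gamma n}$.*

**Proof** Consider an atom with predicate arity $a'$, whose non-constant function symbol occurrences have arities $b_i$. It has $\lambda=a'+1+\sum b_i$ symbols. Its number of variable occurrences is at most $a'+\sum(b_i-1)\le\gamma\lambda+1$.

Now take a set of $l$ literals, connected through shared variables, with $k$ variables and size $n$. It has $n+k=O(n)$ symbols. List it breadth first. Start with any literal, take the variables in order of first appearance, and for each variable list the remaining literals that contain it. In each literal after the first, mark one occurrence of the variable through which it was reached.

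The marked variables come in non-decreasing order. Hence $O(n)$ bits describe everything except the variables at occurrences that are neither first nor marked. The number of those occurrences is at most
$$\gamma(n+k)+l-k-(l-1)\le\gamma n+1.$$
So there are at most $2^{O(n)}n^{\gamma n}$ connected sets of size $n$. Size is additive over components, and there are at most $2^n$ sequences of component sizes with sum at most $n$. ∎

## 4 A program inside a clause

Fix a rich vocabulary and a function symbol $f$ of positive arity, and put $s(x)=f(x,\ldots,x)$. Fix an atom $\pi(x_1,\ldots,x_m)$ with $m\ge2$ variables, each occurring once, and with $\lambda$ symbols. Distinct tuples of terms give distinct instances of $\pi$, so we may use $\pi$ like an $m$-ary predicate. Write $x\leadsto y$, read "$x$ points to $y$", for $\pi(x,y,\ldots,y)$.

A *numeric program* is a definite program over $0$ and successor whose predicates all have arity $m$. These symbols need not belong to our vocabulary. A *query* is a finite set of atoms with those predicates and with variables as arguments.

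**Lemma 3** *From a numeric program $P$ one can compute a generative clause $D$ and, for each query $w$, a clause $C_w$ obtained by adding body literals to $D$, such that:*

1. *If $w$ has $k$ variables then $\mathrm{size}(C_w)\le\lambda|w|+\beta(k+1)$, where $\beta$ does not depend on $w$.*
2. *If $w$ is satisfiable in the least Herbrand model of $P$, then $C_w\equiv D$.*
3. *For each Herbrand model $M$ of $P$ there is an interpretation in which, for every $w$, the clause $C_w$ is false iff $w$ is satisfiable in $M$.*

The use of a selector to merge several rules into one is familiar from Datalog [1, 6]. Here the selector must work on an infinite domain with a single relation, and the clause must carry its own initial facts.

**Proof** We use auxiliary constants, which will later become variables. They are $c_1=\ell$, $c_2=o$, $c_3=d$, and $R_1,\ldots,R_m$ for each predicate $R$ of $P$, making $c_1,\ldots,c_q$ in all. Write $c[n]$ for $s^n(c)$, the point at *level* $n$ on *chain* $c$. Choose $K\ge q$ greater than the number of successors in any term of $P$.

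*The frame.* This is the set of atoms
$$\ell[n]\leadsto c_i[n],\qquad o[i]\leadsto c_i[n],\qquad d[j]\leadsto c_i[n]\tag{1}$$
for $n\ge0$, $1\le i\le q$ and $1\le j\le K+1$. Thus $\ell[n]$ identifies a level, $o[i]$ identifies a chain, and $d[j]$ points to every point on these chains.

*The rules.* The *code* of $R(t_1,\ldots,t_m)$ is $\pi(R_1[t_1+1],\ldots,R_m[t_m+1])$. Take the clauses of $P$, with atoms replaced by their codes. Add, as rules with empty bodies, the finitely many schemes (1) with $x+1$ in place of $n$. Number all these rules $1,\ldots,J$. Each argument of each head has the form $c_i[t+1]$, where $t$ is a numeric term with at most $K$ successors.

We translate rule $j$ into a set of atoms $B_j$. The sets $B_j$ share variables $X_1,\ldots,X_m$. All other variables are private to one set. They include an *origin* $O_j$, a variable $x_0$, and the numeric variables of the rule.

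For a numeric term $t$, obtain $\hat t$ by writing $x_0$ for $0$ and $s$ for successor. Let "$Y$ at $c_i[t]$" stand for the two atoms
$$s^i(O_j)\leadsto Y,\qquad \hat t\leadsto Y.$$
Then $B_j$ consists of:

- $x_0\leadsto O_j$, and $s(O_j)\leadsto x$ for $x=x_0$ and for each numeric variable $x$;
- the body of the rule, with each distinct expression $c_i[t]$ replaced by a new variable $Y$, together with "$Y$ at $c_i[t]$";
- "$X_h$ at $c_i[t]$" for each $h$, where $c_i[t+1]$ is the $h$-th argument of the head.

Translate the coded query $w$ in the same way into a set $B_0$ with origin $O_0$, omitting the last item.

*The selector.* Take new constants $r_0,\ldots,r_J$ and an integer $L>\max(J,K+1)$. Let $F$ be the finite set consisting of:

- the frame atoms with $n\le K$;
- all atoms $\pi(y_1,\ldots,y_m)$ with each $y_h$ among $d[1],\ldots,d[K+1]$;
- for $0\le j\le J$, the atoms $r_j[L]\leadsto r_j$, $\ r_j\leadsto o$ and $r_j[j]\leadsto o$;
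- for $0\le i,j\le J$ with $i\ne j$, the atom $r_j[i]\leadsto d[1]$.

Obtain $F'$ from $F$ by replacing each auxiliary constant $c$ by a variable $V_c$. Let $D$ be
$$\pi(s(X_1),\ldots,s(X_m))\leftarrow F'\wedge (s^L(S)\leadsto S)\wedge(S\leadsto V_o)\wedge\bigwedge_{j=1}^J\big((s^j(S)\leadsto O_j)\wedge B_j\big).$$
Let $C_w$ be $D$ with $S\leadsto O_0$ and $B_0$ added to its body. Apart from the $|w|$ coded atoms, each with $\lambda$ symbols, we have added $O(k+1)$ atoms of bounded size. This proves part 1.

To *park* $B_i$ is to give all its private variables the value $d[1]$. A parked $B_i$ is true provided that $F$ is true and $d[1],\ldots,d[K+1]$ point to the values of $X_1,\ldots,X_m$.

*Part 2.* Clearly $D\models C_w$. For the converse, take a model of $C_w$ and an assignment satisfying the body of $D$. Interpret each auxiliary constant $c$ as the value of $V_c$. Then $F$ is true.

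In this model $C_w$ can simulate a numerical instance of rule $j$. Keep the values of the $V_c$, and set $S=r_j$, $O_j=o$ and $x_0=\ell[0]$. Give a numeric variable with value $n$ the value $\ell[n]$. Give the variables $Y$ and $X_h$ the points at which $B_j$ places them. Park every other $B_i$, including $B_0$. The head of the rule instance follows, provided that its body and the frame atoms at the levels involved are true.

The frame is true up to level $K$. If it is true up to level $n\ge K$, the rules obtained from (1), with $x=n$, make it true at level $n+1$. So the whole frame is true. By induction on proofs from $P$, the code of every atom in the least model of $P$ is true as well. Therefore $B_0$ is satisfiable with $O_0=o$.

The original assignment satisfies $S\leadsto V_o$, so it extends to the body of $C_w$. It therefore satisfies the common head of $C_w$ and $D$.

*Part 3.* Take the Herbrand interpretation, over the vocabulary and the auxiliary constants, whose true atoms are $F$, the frame and the codes of the atoms of $M$.

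Suppose that $B_j$ is satisfied with $O_j=o$. Here $o[i]$ points exactly to chain $c_i$, and $\ell[n]$ points exactly to $c_1[n],\ldots,c_q[n]$. Hence $x_0=\ell[0]$, the numeric variables lie on chain $\ell$, and every statement "$Y$ at $c_i[t]$" has its intended meaning. For $j=0$ it follows that $w$ is satisfiable in $M$. For $j\ge1$, the head of $C_w$ is the head of an instance of rule $j$ with a true body. That head is true, since the frame is true and $M$ is a model of $P$.

Next, $s^L(S)\leadsto S$ forces $S$ to be one of the $r_j$. Indeed, in any other true atom whose first argument has level at least $L$, the second argument has the same level or lies on another chain. And $S=r_j$ forces $O_j=o$. So $C_w$ is true if $w$ is unsatisfiable in $M$.

If $w$ is satisfiable, set $V_c=c$, $S=r_0$, $O_0=o$ and $X_1=\cdots=X_m=o$. Satisfy $B_0$ and park the other $B_j$. The body of $C_w$ is now true. Its head $o[1]\leadsto o[1]$ is false, because $o[1]$ points only to chain $\ell$. ∎

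## 5 The tradeoff

For an operator $\rho$ and a clause $D$, define two counts.

- $\mathrm{missed}_\rho(n)$ is the number of hypotheses that contain a clause of size at most $n$ but no generated clause of size at most $n$.
- $\mathrm{copies}_{\rho,D}(n)$ is the number of $\cong$-classes of generated clauses of size at most $n$ that are logically equivalent to $D$.

Their sum is at most $N(n)$. An operator that generates every reduced clause has $\mathrm{missed}_\rho(n)=0$.

**Theorem 1** *Let the vocabulary be rich and let $0<\varepsilon<1$. There is a non-tautological clause $D$ such that every refinement operator $\rho$ satisfies*
$$\mathrm{missed}_\rho(n)+\mathrm{copies}_{\rho,D}(n)\ \ge\ N(n)^{1-\varepsilon}$$
*for all sufficiently large $n$. Moreover, if $\rho$ is complete for the set of all clauses, then $\mathrm{copies}_{\rho,D}(n)\to\infty$.*

**Proof** *Choice of $\pi$.* Start from an atom with $a$ distinct variables as arguments. Replace a variable by a $b$-ary function symbol applied to new variables, and do this $i$ times. Then
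$$\frac{m-1}{\lambda}=\frac{a-1+i(b-1)}{a+1+ib}.$$
Taking $i=0$ or $i$ large, we obtain $(m-1)/\lambda>(1-\varepsilon)\gamma$. In particular $m\ge2$.

*Numeric programs.* From an index of an r.e. relation on $\mathbb N$ one can compute a definite program over $0$ and successor that defines it in the least model [9]. Its auxiliary predicates can be made at most binary, as follows. For a prime $p$, the clauses
$$\begin{aligned}&\mathit{mul}_p(0,0),&&\mathit{mul}_p(x+1,y+p)\leftarrow \mathit{mul}_p(x,y),\\ &\mathit{exp}_p(y+i,0)\leftarrow \mathit{mul}_p(x,y)\quad(0<i<p),&&\mathit{exp}_p(y,z+1)\leftarrow \mathit{mul}_p(x,y)\wedge \mathit{exp}_p(x,z)\end{aligned}$$
define the exponent of $p$ in a positive integer. Replace each auxiliary atom $R(t_1,\ldots,t_k)$, in a head or a body, by $R'(y)$ with $y$ new. Add the atoms $\mathit{exp}_{p_i}(y,t_i)$ to the body, where $p_i$ is the $i$-th prime. Finally, pad every predicate to arity $m$ by repeating its last argument. We leave this padding implicit.

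*Independent queries.* Put $g_k=k\lceil\log k\rceil^2$. For each large $k$ and each $\Gamma\subseteq\{1,\ldots,k\}^m$ with $|\Gamma|=g_k$, form the query
$$\{\mathit{span}(x_1,x_k)\}\cup\{\mathit{next}(x_i,x_{i+1}):i<k\}\cup\{\mathit{tup}(x_{i_1},\ldots,x_{i_m}):(i_1,\ldots,i_m)\in\Gamma\}.$$
Only these queries are used from now on. Computably allot disjoint intervals of integers to them, giving an interval $I_w$ of $k$ integers to a query $w$ with $k$ variables.

For a set $Z$ of queries, interpret the three predicates as follows. The relation $\mathit{next}$ is successor. The relation $\mathit{tup}$ consists of a copy of each query's $\Gamma$ on its interval. The relation $\mathit{span}$ consists of the pairs $(\min I_w,\max I_w)$ with $w\in Z$.

A query is then satisfiable iff it belongs to $Z$. Indeed, a satisfying assignment must run through an interval $I_{w'}$, with $w'\in Z$, from end to end. The two queries therefore have the same $k$, and $\Gamma\subseteq\Gamma'$. These sets have equal cardinality, so they coincide.

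From an index of an r.e. set $Z$ we can compute a numeric program $P$ that defines these relations and has no occurrence of $\mathit{span}$ in a body. Apply Lemma 3 to $P$. We obtain:

(a) If $w\in Z$, then $C_w\equiv D$.

(b) If $w\notin Z$, then $C_w$ implies neither $D$ nor any $C_{w'}$ with $w'\ne w$.

For (b), add the $\mathit{span}$ fact of $w'$ to the least model of $P$. The result is a model of $P$ in which $w'$ is satisfiable and $w$ is not. Part 3 of Lemma 3 makes $C_w$ true and $C_{w'}$ false, and then $D$ is false too. The same construction shows, for any $Z$, that $D$ is not a tautology.

*Choice of $Z$.* Let $W_1,W_2,\ldots$ be a standard listing of the r.e. sets of clauses. Divide the queries with $k$ variables, computably and as evenly as possible, among the *tasks* $(e,n)$ with $1\le e\le k$ and $n\in\{1,\ldots,k^2,\infty\}$.

By Kleene's recursion theorem [14], the enumeration of $Z$ may use an index of $Z$, and so may compute the clauses $C_w$. It lists all pairs $(w,E)$ such that, where $(e,n)$ is the task of $w$,
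$$E\in W_e,\qquad \mathrm{size}(E)\le n,\qquad E\equiv C_w.$$
When a pair appears, it checks that $w$ is not yet in $Z$ and that $E$ is not $\cong$-equivalent to a clause already *charged* to this task. If both checks succeed, it puts $w$ into $Z$ and charges $E$ to the task.

This fixes $D$, independently of any operator. Now let $W_e$ be the set generated by $\rho$, and consider a task $(e,n)$.

By (a), every charged clause is logically equivalent to $D$. So the queries of this task that enter $Z$ yield distinct $\cong$-classes of generated copies of $D$, each of size at most $n$.

Suppose instead that a query $w$ of this task never enters $Z$. If a generated $E\equiv C_w$ had size at most $n$, the pair $(w,E)$ would have appeared and been rejected. Then $E$ would be equivalent to a charged clause and hence to $D$, contrary to (b). So there is no such $E$. By (b) again, different queries outside $Z$ give different hypotheses.

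For finite $n$, it follows that $\mathrm{missed}_\rho(n)+\mathrm{copies}_{\rho,D}(n)$ is at least the number of queries $w$ of task $(e,n)$ with $\mathrm{size}(C_w)\le n$. If $\rho$ is complete, it also follows that all the infinitely many queries of task $(e,\infty)$ enter $Z$. This proves the last assertion of the theorem.

*Counting.* Given a large $n$, take the greatest $k$ with $\lambda(g_k+k)+\beta(k+1)\le n$. Then $\lambda g_k\sim n$, $\log k\sim\log n$, $e\le k$ and $n\le k^2$. Every query with $k$ variables has $\mathrm{size}(C_w)\le n$. Since $\binom{x}{y}\ge(x/y)^y$, the number of these queries in task $(e,n)$ is at least
$$\left\lfloor\frac{(k^m/g_k)^{g_k}}{k(k^2+1)}\right\rfloor=n^{((m-1)/\lambda-o(1))n}.$$
By Lemma 2 this eventually exceeds $N(n)^{1-\varepsilon}$. ∎

**Theorem 2** *For the Horn clauses over a finite vocabulary, the following are equivalent:*

1. *There is a complete non-redundant refinement operator.*
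2. *Logical equivalence is decidable.*
3. *Implication is decidable.*
4. *The vocabulary is not rich.*

**Proof** Statement 3 gives 2, which gives 1 by Lemma 1, which gives 4 by Theorem 1.

Assume 4. If every predicate is nullary or every function symbol is a constant, implication reduces after freezing to a finite propositional problem. Otherwise every symbol has arity at most one. Satisfiability is decidable for such vocabularies without equality (the Löb–Gurevich class [2]). ∎

In particular, one binary predicate and one unary function symbol already make equivalence undecidable.

## 6 Restricting recursion

We now allow any finite vocabulary and restrict the clauses instead.

### 6.1 Two recursive literals

The first lemma handles linear recursion with finitely many parameter values. The second shows that, in the difficult case of an equivalence test, one recursive literal only serves to supply such values. The weighted cycles in both proofs are in the spirit of Devienne's weighted graphs [3].

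**Lemma 4** *Let $t,u$ be atoms with the same predicate. Let $\Pi$ be a finite set of ground substitutions with a common domain, which contains every variable of $t$ not in $u$. Given also a finite set $F$ of ground atoms and an atom $G$, it is decidable whether $F$ and the clauses $t\alpha\leftarrow u\alpha$ $(\alpha\in\Pi)$ imply a ground instance of $G$.*

**Proof** We seek a sequence $A_0,\ldots,A_h$ in which $A_0\in F$, each step $A_i\leftarrow A_{i-1}$ is an instance of some $t\alpha_i\leftarrow u\alpha_i$, and $A_h$ is an instance of $G$. The sequence is determined by $A_0$ and the word $\alpha_1\cdots\alpha_h$. So any bounded range of $h$ can be searched.

*A register machine.* Let $U_0$ be the atom with the predicate of $t$ and distinct variables as arguments. Let $U_{k+1}=u\mu$, where $\mu$ is a most general unifier of $t$ and a renamed copy of $U_k$. By induction, $U_{k+1}$ is an instance of $U_k$, and $A_i$ is an instance of $U_k$ whenever $i+k\le h$.

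Only finitely many atoms, up to renaming, have an instance in $F$. So we reach a $k$ at which one of two things happens. Either $U_k$ is undefined or has no instance in $F$, in which case $h<k$ and we are done. Or $U_{k+1}$ is a variant of $U=U_k$.

In the second case rename so that $u\mu=U$, and write $t\mu=U\sigma$. Call the variables of $U$ *registers*, and the other variables of $U\sigma$ *inputs*. Every step that ends in an instance of $U$ is an instance of $U\sigma\leftarrow U$. Matching $Z\mu$ against $Z\alpha$, for all $Z$ in the domain of $\alpha$, either fails or prescribes ground values for all inputs and some registers.

All but the last $k$ steps are therefore a run of a machine. On reading $\alpha$, it checks the prescribed register values and performs the simultaneous assignments $X:=X\sigma$. Conversely, every run is a legal sequence. Resolving $G$ backwards through every choice of the last $k$ steps gives finitely many atoms $G'$. Fix $A_0$ and $G'$. It suffices to construct a finite automaton for the words whose run ends in an instance of $G'$.

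Being an instance of $G'$ is a conjunction of tests of two kinds: that a given position carries a given symbol, and that two given positions carry equal terms. A finite automaton can track the registers truncated at any fixed depth. This handles the first kind of test and the machine's checks. It remains to handle equality at two positions $\xi,\xi'$.

*The equality test.* Registers on a cycle $X_1\sigma=X_2,\ldots,X_l\sigma=X_1$ merely permute initial contents. Replace their occurrences in $\sigma$ by new inputs, whose finitely many possible values are recorded in the letters and checked against the registers. We may thus assume that there is no such cycle.

Unfold $U\sigma$ into a possibly infinite tree by repeatedly replacing each register $X$ by $X\sigma$. Each node has a *kind*, the non-register subterm occurrence of $U\sigma$ from which it came. It also has an *age*, the number of replacements made on the way to it. The kind of a node determines the kinds of its children and their increases in age.

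The atom $A_h$ is obtained from this tree as follows. Each input of age $e<h$ is filled from $\alpha_{h-e}$. Each topmost node of age at least $h$ is replaced by an initial register content. These inserted terms have bounded depth. If $\xi$ or $\xi'$ is not in the unfolded tree, any term there has bounded depth, and truncated registers decide the test.

Otherwise consider the pairs of nodes at positions $(\xi p,\xi'p)$. Their pairs of kinds form a finite graph, with two age increments on each edge. Around a cycle both totals are positive, since a descent cannot return to the same kind without a replacement.

Suppose that some cycle, with position word $q$ and reached by $p$, has totals $c\ne c'$. The greatest $i$ for which $\xi pq^i$ is a position of $A_h$ is $h/c+O(1)$. For $\xi'pq^i$ it is $h/c'+O(1)$. The constants are computable, so the test fails for all $h$ beyond a computable bound.

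If there is no such cycle, the ages of paired nodes differ by at most a computable constant. The two terms are unequal iff some paired nodes of ages below $h$ have values that differ within a fixed depth. To see this, follow a path towards a mismatch until it reaches the mismatch or is about to enter an inserted term. A finite automaton can guess this path while reading the word backwards, annotated with truncated registers, because the two ages stay close. Complementing it gives the required automaton. The finitely many short words are treated separately. ∎

Call a recursive literal $u$ of a clause with head $t$ *open* if $u\theta$ is an instance of $t$ for some ground $\theta$ with $X\theta=X^\circ$ for all head variables $X$. This is decidable by unification. In a derivation of $t^\circ$, the $u$-child of the root can be a rule node only if $u$ is open. Given a set of facts, call a term *small* if it occurs in them.

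**Lemma 5** *Let $C=t\leftarrow u\wedge v\wedge Q$ be generative, with body $B$, recursive literals $u,v$ and side literals $Q$. Suppose that $u$ is not open. From $C$ one can compute a number $\Delta$ with the following property.*

*If $t^\circ$ has a derivation by $C$ from $B^\circ$ in which the $v$-child of the root is a rule node, then in every derivation by $C$ from $B^\circ$, the variables of $Q$ and the variables that $v$ shares with $t$ or $u$ have values of depth at most $\Delta$.*

**Proof** Variables of $Q$ have small values. Let $\theta$ be the root substitution of the given derivation, and let $T$ be its subtree deriving $v\theta$. We also let $\theta$ act on ground terms by $X^\circ\mapsto X\theta$.

The $u$-child of the root is a fact, so $u\theta$ is $u^\circ$ or $v^\circ$. In the latter case $u\theta\theta=v\theta$ is an instance of $t$, which makes $u$ open. Hence $u\theta=u^\circ$, and $\theta$ fixes the frozen variables of both $t$ and $u$.

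The *spine* of a node is the path from it through successive $u$-children. Let the spine of the root of $T$ contain $j\ge1$ rule nodes.

*Traces.* Give each head variable a *source*: an occurrence in $Q$ if there is one, otherwise in $u$ if there is one, and otherwise in $v$. At a rule node, a subterm at or below a head variable also appears at the corresponding position of the source. Repeating this defines the *trace* of a position. It is a sequence of moves to positions in $u$-children or $v$-children. It stops on entering $Q$, or at a position that is not at or below a head variable.

The trace depends only on $C$ and the starting position. In any derivation it carries the subterm unchanged until it stops or meets a fact node. So if the trace is infinite or enters $Q$, the subterm is always small.

Let $Y$ be a variable that $v$ shares with $t$ or $u$, and suppose that its value is not always small. Then no position of $Y$ in $v$ has a trace that is infinite or enters $Q$. At the root of $T$ these positions hold $Y^\circ$. Since $t$ contains no frozen constant, their traces in $T$ must meet fact nodes, at positions of $Y$ in $u$ or $v$. If all of them met $v^\circ$, each trace would continue as another of these traces, and all would be infinite. So some position $\xi_v$ of $Y$ in $v$ has a trace that meets $u^\circ$, at a position $\xi_u$ of $Y$ in $u$.

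In particular $Y$ occurs in $u$. Consequently **all head variables outside $u$ always have small values.** The trace from $\xi_v$ therefore makes no move to a $v$-child, since that would make $Y$ small. So the spine of the root of $T$ ends in $u^\circ$, and

$(*)$ the trace of $\xi_v$ begins with $j$ moves along the spine, arriving at $\xi_u$.

*Heights.* Define the *height* of a node as the number of rule nodes on its spine, plus $j$ if the spine ends in $v^\circ$. Applying $\theta$ to a derivation, and putting $T$ in place of each fact node $v^\circ$, gives another derivation from $B^\circ$. Call this *normalizing* it. The original nodes keep their heights, their spines now end in $u^\circ$, and their values are at least as deep as before.

For each of the $n$ variables $X$ of $u$, fix a position $p_X$ of $X$ in $u$. For a $u$-child $A$, let $X(A)$ be its subterm at $p_X$. As $Y$ is not always small, some $u$-child is a rule node. After normalizing, the lowest rule node on its spine has a label that is an instance of $u$. This label is also an instance of $t$ with the variables of $u$ frozen. Hence each $p_X$ either is a position of $t$ or lies below a head variable outside $u$.

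Form a graph on the variables of $u$. If $p_X$ is a position of $t$, draw an edge from $X$ to $X'$ for each occurrence of $X'$ in the subterm of $t$ at $p_X$. Its weight is the depth of that occurrence within the subterm. Along a spine of $u$-children $A_0=u^\circ,A_1,A_2,\ldots$, a walk of length $l$ from $X$ to $X'$ determines a position at which $X(A_i)$ contains $X'(A_{i-l})$, for all $i\ge l$. The depth of this position is the weight of the walk.

If no cycle of positive weight is reachable from $Y$, walks from $Y$ have bounded weight. Since head variables outside $u$ are small, the depth of $Y$ is then bounded in terms of $C$ alone.

Otherwise $Y$ reaches a simple cycle of positive weight in fewer than $n$ steps, and the depth of $Y(A_h)$ grows at least linearly with $h$. Compute $h_0\ge1$ such that, on spines ending in $u^\circ$, the value $Y(A_h)$ with $h\ge h_0$ is deeper than every small term and every value of $Y$ at a height below $n$.

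We claim that no $u$-child has height $h\ge h_0$. Suppose one does, and let its sibling have height $h'$. Normalize, and write the two spines from the bottom as $A_0,\ldots,A_h$ and $A'_0,\ldots,A'_{h'}$. The term $Y(A_h)$ stands at $\xi_v$ in $A'_{h'}$ and is not small. By $(*)$ we have $h'\ge j$ and
$$Y(A_h)=Y(A'_g),\qquad g=h'-j.$$
The choice of $h_0$ gives $g\ge n$.

Suppose $g<h$. Take a walk of length $g$ from $Y$ to a variable $X$ on the cycle. Comparing the two equal terms at the position of this walk gives $X(A_{h-g})=X^\circ$. Follow the cycle for another $h-g$ steps, to $X'$. Then $X'^\circ$ occurs in the constant $X^\circ$, at a depth equal to the weight of these steps. So $X'=X$ and the weight is zero. This is impossible on a simple cycle of positive weight.

Thus $h'\ge h+j$. The sibling is therefore a rule node of the original derivation, and its own $u$-child has height at least $h$. Repeating the argument gives an infinite path in a finite tree, which proves the claim.

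All spines therefore have at most $h_0$ rule nodes, and this again bounds the depth of $Y$. None of our bounds depends on $T$ or $j$. Let $\Delta$ be the largest of them and of the depths of small terms. ∎

**Theorem 3** *Logical equivalence is decidable for generative clauses with at most two recursive literals. Hence, over every finite vocabulary, this class has a complete non-redundant refinement operator.*

**Proof** Tautologies are recognized directly. Equivalent non-tautologies have variant heads, so assume that $C$ and $D$ are non-tautologies with the same head $t$. Let their bodies be $B_C$ and $B_D$. We give a terminating test that succeeds only if $C\models D$, and always succeeds if $C\equiv D$. Running it in both directions decides equivalence.

The test succeeds at once if $C$ subsumes $D$. Assume that it does not. Then, in any derivation of $t^\circ$ by $C$ from $B_D^\circ$, some child of the root is a rule node. If $C$ has no open literal, the test therefore fails.

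*All recursive literals of $C$ are open.* We show by induction on derivations from $B_D^\circ$ that head variables have small values. This is clear for a variable occurring in a side literal or in a literal matched to a fact. Otherwise the variable $X$ occurs in some $u$ whose child is a rule node. Let $\mu$ be a most general unifier of $u$ with a renamed head $t'$. As $u$ is open, $X\mu$ is a variable. It occurs in $t'\mu$, hence in $X'\mu$ for some variable $X'$ of $t'$. The value of $X$ is thus a subterm of the value of a head variable at the child, and so is small.

The least model of $C$ and $B_D^\circ$ is therefore finite. We compute it and look for $t^\circ$.

*The remaining case* is $C=t\leftarrow u\wedge v\wedge Q$, with $v$ open and $u$ not open. Let $\Delta$ be given by Lemma 5, and call the variables bounded there *parameters*.

Suppose $C\equiv D$. Let $\eta$ be the root substitution of a derivation of $t^\circ$ by $D$ from $B_C^\circ$. Acting on frozen constants, $\eta$ fixes $t^\circ$. It sends $B_D^\circ$ to consequences of $D$ and $B_C^\circ$, which are also consequences of $C$ and $B_C^\circ$. So any derivation by $C$ from $B_D^\circ$ becomes one from $B_C^\circ$ if we apply $\eta$ and attach derivations at the fact nodes. No value becomes shallower.

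Doing this to a derivation of $t^\circ$ establishes the premise of Lemma 5. Doing it to an arbitrary derivation then shows that parameters have depth at most $\Delta$ in all derivations by $C$ from $B_D^\circ$.

The test is now as follows, whether or not $C\equiv D$. Consider the finitely many assignments $\alpha$ of ground terms of depth at most $\Delta$ to the parameters, over the symbols of $C$ and $B_D^\circ$, for which $Q\alpha\subseteq B_D^\circ$. Start with $\Pi=\emptyset$. Add $\alpha$ to $\Pi$ whenever some ground instance of $v\alpha$ follows from $B_D^\circ$ and the clauses $t\alpha'\leftarrow u\alpha'$ with $\alpha'\in\Pi$. When $\Pi$ stops growing, succeed iff $t^\circ$ follows in the same way. Every head variable outside $u$ is a parameter, so Lemma 4 makes each check decidable.

The variables of $v$ that are not parameters occur nowhere else in $C$. Hence every linear clause added is a consequence of $C$ and $B_D^\circ$, and the test is sound. By induction on derivations, the final linear clauses yield every atom whose derivation respects the bound $\Delta$. So the test succeeds when $C\equiv D$. Lemma 1 supplies the operator. ∎

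### 6.2 Three recursive literals

**Theorem 4** *Take predicates of arities $2$, $3$ and $5$, a constant and a binary function symbol. Over this vocabulary, logical equivalence is undecidable for generative clauses with at most three recursive literals. Hence this class has no complete non-redundant refinement operator.*

**Proof** A *table* is a finite set of rows $(a,b,s,s_1,s_2)$, where $a,b$ are letters and $s,s_1,s_2$ are states. It defines the least relations $R_s$ on words such that $R_{\mathit{start}}$ contains the pair of empty words and, for each row,
$$(x,y)\in R_{s_1}\ \text{ and }\ (z,y)\in R_{s_2}\quad\Longrightarrow\quad(ax,bz)\in R_s.$$

We first show that emptiness of $R_{\mathit{accept}}$ is undecidable. The rows $(a,a,\mathit{eq},\mathit{start},\mathit{start})$ and $(a,a,\mathit{eq},\mathit{eq},\mathit{eq})$, for all letters $a$, make $R_{\mathit{start}}\cup R_{\mathit{eq}}$ the identity. Rows with $s_2\in\{\mathit{start},\mathit{eq}\}$ can then simulate any finite automaton that reads two nonempty words of equal length in parallel.

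Take a Turing machine whose tape extends to the left and whose initial state is not halting. We can thus define states $\mathit{init}$ and $\mathit{halt}$ for the pairs $(y,y)$ of blank-padded initial and halting configurations. We can also define $\mathit{step}$ for the equal-length pairs $(z,y)$ in which $z$ follows $y$. With $\sqcup$ the blank, add the rows
$$(\sqcup,\sqcup,\mathit{run},\mathit{init},\mathit{step}),\quad(\sqcup,\sqcup,\mathit{run},\mathit{run},\mathit{step}),\quad(\sqcup,\sqcup,\mathit{accept},\mathit{run},\mathit{halt}).$$
Then $R_{\mathit{accept}}$ is nonempty iff the machine halts.

Write the function symbol as an infix dot. Code the letters, the states and two further symbols $\#$ and $\mathit{stop}$ by distinct ground terms. Let $F$ contain a $q$-atom for each row, and the atoms $q(\#,\#,\mathit{start},s,s)$ and $\mathit{ok}(s,s')$ for all states $s,s'$ of the table. Let $D$ be
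$$\begin{aligned}p(A\cdot X,B\cdot Z,S)\leftarrow{}&p(X,Y,S_1)\wedge p(Z,Y,S_2)\wedge q(A,B,S,S_1,S_2)\wedge F\\&\wedge q(\#,\#,\mathit{start},S_1,S_1)\wedge \mathit{ok}(\mathit{start},S_1)\wedge \mathit{ok}(S,\mathit{accept}).\end{aligned}$$
Let $C$ be $D$ with $p(W,W',S_3)\wedge \mathit{ok}(S,S_3)$ added to its body. Both clauses are generative, and $D\models C$.

Suppose that $R_{\mathit{accept}}$ is nonempty, and start from the frozen body of $D$. Apply $C$ with all three recursive literals matched to $p(X^\circ,Y^\circ,S_1^\circ)$, with $A=B=\#$ and $S=\mathit{start}$. This gives $p(e,e,\mathit{start})$, where $e=\#\cdot X^\circ$. With $e$ as the empty word, $C$ can now apply every row, matching its third recursive literal to the same atom as its first. So it derives an atom $p(x,y,\mathit{accept})$. A last step, with the variables of $D$ frozen and $S_3=\mathit{accept}$, derives the frozen head. Hence $C\models D$.

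Suppose that $R_{\mathit{accept}}$ is empty. Say that a term $a_1\cdot(\cdots(a_n\cdot(\#\cdot z))\cdots)$, where the $a_i$ are letters and $z$ is arbitrary, *spells* $a_1\cdots a_n$. A term spells at most one word. Take the Herbrand interpretation whose true atoms are:

- $F$, together with $q(\#,\#,\mathit{stop},\mathit{start},\mathit{start})$ and $\mathit{ok}(\mathit{stop},\mathit{accept})$;
- all $p(x,y,s)$ such that $s$ is a state of the table and $x,y$ spell a pair in $R_s$.

The body of $C$ cannot hold with $S=\mathit{stop}$, because this forces $S_3=\mathit{accept}$. For any other $S$, the definition of the $R_s$ makes the head true whenever the body is true. So $C$ is true. But $D$ is false, as we see by taking $S=\mathit{stop}$, $S_1=S_2=\mathit{start}$, $A=B=\#$ and $X=Y=Z=\#\cdot\#$.

Thus $C\equiv D$ iff the machine halts. Lemma 1 gives the last assertion. ∎

## 7 Conclusion

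Over a rich vocabulary, the tradeoff that Niblett anticipated holds for logical redundancy, however much computation is spent on each refinement. An operator that reaches every hypothesis at its least size generates at least $N(n)^{1-\varepsilon}$ versions of one fixed hypothesis by size $n$, for all large $n$. Reduction does not identify any two of them. The clauses $C_w$ used in the proof are generative and have bounded term depth, so these two restrictions do not in general remove the problem.

There are also exact limits to the problem. Among restrictions on vocabulary, a complete non-redundant operator exists just in the function-free, monadic and propositional cases. For generative clauses over arbitrary vocabularies, it exists with two recursive literals, enough for the usual divide and conquer schemes, and can fail with three.

The operators obtained from Lemma 1 may branch infinitely, and we make no claim about their running time. We leave open the complexity of the problem in Theorem 3, and whether that theorem holds for clauses that are not generative.
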